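# Recurrent Quiescence in Firing-Rate Models of Insect Olfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firing-rate (FR) model of the locust antennal lobe explains a sequence of oscillations, quiescence, and slow firing as a passage through a saddle-node-on-an-invariant-circle (SNIC) bifurcation. We ask whether the quiescent period can recur forever. We work in the limit of near-threshold drive and correspondingly slow inhibition, under hypotheses that give the fast subsystem a homoclinic loop. Apart from exceptional orbits, we prove that the dynamics after a quiescent period follow an explicit one-dimensional map for all time. The fast dynamics enter this map through two numbers: the relative slow inhibition $\kappa$ released by one firing event, and a delay fraction $\delta$. We find $\delta=0$ for the nonlinear FR model, $0<\delta<1/2$ for its linearization, and $\delta=1/2$ for the normal form of a smooth SNIC. If $\delta=0$, the bursts shrink to single events. If $\delta>0$, the map has on the order of $\kappa^{-1/2}$ coexisting stable rhythms for small $\kappa$. If also $\delta>1/4$, a long quiescent period is followed forever by bursts of order $\kappa^{-1/2}$ events, although the averaged equations have no cycle.

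## 1. Introduction

When a locust encounters an odor, its antennal lobe produces collective oscillations that give way to slower patterns of firing [8, 9]. Detailed network models attribute the oscillations to fast inhibition and the later patterns to slow inhibition [1]. Pyzza, Newhall, Kovačič, Zhou, and Cai [11] condensed this picture into a four-dimensional firing-rate (FR) model. Its simulated response has three stages: oscillations, a quiescent period, and slower oscillations. They explain these stages as a slow passage through a SNIC bifurcation. They also study a piecewise-linear version of the model, which they interpret as describing a fluctuation-driven network.

The slow conductance overshoots the bifurcation because it has a rise time. It then returns at nonzero speed, and so might overshoot again. In this paper we ask when the quiescent period recurs, and whether bursts and quiescent periods can alternate forever.

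The usual theory suggests that they cannot. Bursting at a SNIC is normally driven by a slow oscillator [4] or by a combination of slow positive and negative feedback [12]; see also [5]. Here the slow feedback is purely inhibitory. If the firing rate is replaced by its average, a function of the slow conductance, the slow equations have negative divergence and hence no cycle.

Averaging can, however, miss rhythms. The closest earlier work is that of Newman and Butera [10], following [2]. They found coexisting bursting rhythms numerically in a quadratic integrate-and-fire neuron coupled to an underdamped slow oscillator, and argued that arbitrarily many can coexist as the damping vanishes. We borrow their splitting of the return map into silent and active parts, and their idea that the integer spike count creates the multistability. Rigorous results on contracting maps and spike adding in other integrate-and-fire models appear in [7, 13]. We derive the limiting map explicitly and count its rhythms, in a setting where the slow subsystem cannot oscillate at all.

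We proceed in three steps, all in the weak-odor limit and under the assumptions of Section 2.2. First, we reduce both FR models, and the normal form of a smooth SNIC, to one family of maps. The reduction holds along orbits that avoid the discontinuities of the map. Second, we determine the dynamics of this family, and find that the nonlinear FR model is the only one of the three whose map has no persistent bursting. Third, we connect the map to the onset of the odor and, excluding a finely tuned case, obtain a criterion for the response to have exactly three stages.

Section 2 presents the models, Section 3 the results, and Section 4 their interpretation and limits. The proofs are in Appendices A–D. Appendix E shows that the assumptions can be met.

## 2. Methods

### 2.1. Firing-Rate Models

The model of [11] governs four nonnegative effective conductance variables:

$$
\begin{aligned}
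\sigma_E\dot g^E&=-g^E+m_E, &\qquad \sigma_F\dot g^F&=-g^F+m_I,\\
\sigma_S\dot g^S&=-g^S+h, & \rho_S\dot h&=-h+m_I .
\end{aligned}\tag{1}
$$

Population $Q\in\{E,I\}$ receives the conductances $g_Q^E=f_Q\nu+S_Q^Eg^E$, $g_Q^F=S_Q^Fg^F$, and $g_Q^S=S_Q^Sg^S$. The couplings are positive and the drives $f_Q\nu$ are nonnegative. The reversal, reset, and threshold potentials satisfy $V_S<V_F<V_R<V_T<V_E$. Put

$$
A=\frac{V_E-V_R}{V_E-V_T},\qquad J_Q(V)=V_R-V+\sum_{P=E,F,S}g_Q^P(V_P-V).
$$

In both versions of the model, $m_Q$ vanishes unless

$$\xi_Q=g_Q^E-c_R-c_Fg_Q^F-c_Sg_Q^S$$

is positive. For $\xi_Q>0$, and with $Y=R,F,S$, the *nonlinear model* has

$$
m_Q=\frac{1+\sum_Pg_Q^P}{\tau\ln[J_Q(V_R)/J_Q(V_T)]},\qquad c_Y=\frac{V_T-V_Y}{V_E-V_T},
$$

and the *linearized model* has

$$
m_Q=\frac{\xi_Q}{\tau\ln A},\qquad c_Y=\frac{(A-1)(V_E-V_Y)}{(V_E-V_R)\ln A}-1 .
$$

The nonlinear rate is continuous but not Lipschitz. Our statements apply to every solution, whether or not it is unique.

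### 2.2. Weak-Odor Limit

We drive each model slightly above its own threshold and make the slow inhibition correspondingly slow:

$$
f_E\nu=c_R+\epsilon S_E^E,\qquad \sigma_S=\sigma/\epsilon,\qquad \rho_S=\rho/\epsilon .
$$

Here $\epsilon\to0$, while $0<\rho\le\sigma$ and all other parameters stay fixed. The bifurcation occurs at $g^S=g_*=\epsilon S_E^E/(c_SS_E^S)$. Write

$$
x=g^E,\quad y=g^F,\quad G=\frac{g^S}{g_*},\quad H=\frac{h}{g_*},\quad a=\frac{S_E^E}{\tau\ln A},\quad b=\frac{c_FS_E^F}{S_E^E}.
$$

The excitatory population fires when

$$\xi=x-by+\mu>0,\qquad\text{where }\mu=\epsilon(1-G).$$

The slow variables obey

$$
\dot G=\frac{\epsilon}{\sigma}(H-G),\qquad \dot H=-\frac{\epsilon}{\rho}H+\frac{m_I}{g_*\rho_S}.\tag{2}
$$

Note that $m_I=0$ whenever $x\le x_I=(c_R-f_I\nu)/S_I^E$.

The *critical system* is the planar system for $(x,y)$ with $f_E\nu=c_R$ and $g^S=0$. For the FR models we always make two assumptions.

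**(i)** $\sigma_E<\sigma_F$, $a>1$, and $x_I>0$.

**(ii)** The solution of the critical system starting at $(x_I,0)$ reaches the line $x=by$ in finite time.

This solution then lies on a loop homoclinic to the origin, of the kind computed in [11]. Let $q=\int m_I\,dt>0$ along the loop. The fast dynamics will enter only through

$$
\kappa=\frac{q}{g_*\rho_S},\qquad \delta=\frac{\ell}{\ell+\sigma_F},\qquad
\ell=\begin{cases}0&\text{(nonlinear model)},\\ \sigma_E/(a-1)&\text{(linearized model)}.\end{cases}
$$

These numbers do not depend on $\epsilon$. In the linearized model, the possible values of $\delta$ fill exactly the interval $(0,1/2)$; see Appendix E.

### 2.3. Quadratic Model

For comparison, we attach the same slow inhibition to the normal form of a smooth SNIC [4],

$$\dot u=u^2+\mu .$$

Between blow-ups, Eqs. (2) hold with $m_I=0$. When $u$ reaches $+\infty$, it restarts from $-\infty$ and $H$ increases by a fixed amount $\kappa>0$. For this *quadratic model* we set $\delta=1/2$.

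### 2.4. Diagnostic Tools

Fix $x_0>0$ smaller than the minimum of $x$ on the arc in assumption (ii). Let $(x_0,y_0)$ be the point at which the loop later returns to this level. An *event* is a maximal time interval on which $x>x_0$. In the quadratic model, an event is a blow-up.

A state is *quiescent* if $G>1$, $x\le\min(x_0,by)$, and $y\le2y_0$. In the quadratic model we require $G>1$ and $u\le0$. A quiescent solution stays quiescent until $G$ reaches $1$. Meanwhile, in the slow time $\epsilon t$, it follows the *free flow*

$$\sigma G'=H-G,\qquad \rho H'=-H.\tag{3}$$

Let $t_1<t_2<\cdots$ be the times at which $G$ decreases through $1$. The $n$th *burst* consists of the events starting in $[t_n,t_{n+1})$, and its *size* is their number.

## 3. Results

### 3.1. Return Map

The free flow starting at $(G,H)=(1,1+v)$, $v>0$, returns to $G=1$ after a time $\Pi(v)$. Write the value of $H$ on return as $1-D(v)$. For $w>0$ define

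$$
z(w)=\frac{2w}{\kappa}+2\delta,\qquad k(w)=\max\{1,\lfloor z(w)\rfloor\},\qquad \Phi(w)=D\big(\kappa k(w)-w\big).\tag{4}
$$

One may picture $G$ as a ball bouncing on the level $G=1$. It lands with speed proportional to $w$, receives $k(w)$ kicks of size $\kappa$, and loses speed during the next flight.

Along an orbit $w_{n+1}=\Phi(w_n)$, put $k_n=k(w_n)$ and $v_n=\kappa k_n-w_n$. The *jump points* are those with $z(w)\in\{2,3,\dots\}$. A point is *regular* if its orbit contains no jump point.

**Theorem 1.** *Consider either FR model under assumptions (i) and (ii), or the quadratic model. Let $G_0>1$ and $H_0\ge0$, and let $w_1$ be the value of $1-H$ when the free flow from $(G_0,H_0)$ reaches $G=1$. Suppose that $w_1$ is regular, and let $r>0$.*

*If $\epsilon$ is small enough, every solution starting from a quiescent state with $(G,H)$ close enough to $(G_0,H_0)$ has infinitely many bursts. For every $n$, the $n$th burst has size exactly $k_n$, it ends before time $t_n+r/\epsilon$, and*

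$$
|1-H(t_n)-w_n|<r,\qquad |\epsilon(t_{n+1}-t_n)-\Pi(v_n)|<r .
$$

*In the linearized and quadratic models, each regular fixed point $w$ of $\Phi$ also yields, for small $\epsilon$, a periodic solution with bursts of size $k(w)$.*

In the FR models, $\delta$ is the fraction of the interval between events that elapses after the network has begun to ignite but before it releases inhibition. The infinite slope of the nonlinear rate at threshold makes this fraction zero. In the quadratic model, the value $1/2$ comes from time-reversal symmetry.

### 3.2. Persistent Bursting

Put

$$K=\sqrt{\frac{6\sigma}{(\sigma+\rho)\kappa}}.$$

The asymptotic statements below refer to $\kappa\to0$ with $\delta$ and $\rho/\sigma$ fixed. They are uniform for $w_1$ in compact subsets of $(0,1]$.

**Theorem 2.** *Let $0\le\delta\le1/2$ and $\kappa>0$.*

*(a) Every orbit of $\Phi$ converges to a fixed point. There is an $N$ such that $k_1,\dots,k_N$ is strictly monotone and $k_n=k_N$ for all $n\ge N$. All but finitely many $w_1\in(0,1]$ are regular, and $w_1=1$ is regular for all but countably many $\kappa$.*

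*(b) The regular fixed points are attracting. There is exactly one of each size $k=1,\dots,k_{\max}$, and there are no others, where*

$$k_{\max}=\sqrt{2\delta}\,K+O(1).$$

*If $\delta=0$, then $k_{\max}=1$ and every orbit has $k_N=1$.*

*(c) The length $N$ of the transient lies between two positive constant multiples of $K$.*

*(d) If $\delta>1/4$, then*

$$\sqrt{2\delta-\tfrac12}\,K-O(1)\le k_N\le\sqrt{2\delta}\,K+O(1).$$

*The threshold $1/4$ is sharp: if $\delta\le1/4$ and $\kappa\le1/2$, some regular $w_1\in[D(1/2),1)$ has $k_N=1$.*

As an example, take $\sigma=2\rho$, which is close to the ratio $800/420$ used in [11]. Then $D(v)=v/(1+v)$, and a regular fixed point of size $k\ge2$ exists exactly when $k^2<4\delta^2+8\delta/\kappa$. For $\kappa=0.06$ and $w_1=1$, iterating Eq. (4) gives the following.

| Model | $\delta$ | Successive burst sizes | $k_{\max}$ |
|---|---|---|---|
| nonlinear | $0$ | 33, 16, 10, 7, 5, 3, 1, 1, … | 1 |
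| linearized | $0.33$ | 33, 17, 12, 9, 7, 6, 5, 4, 4, … | 6 |
| quadratic | $1/2$ | 34, 17, 12, 10, 9, 8, 7, 6, 6, … | 8 |

### 3.3. Odor Response

We now start the network at or near rest. One case needs separate treatment: after the initial oscillations, the solution may follow the saddle of the fast subsystem, like the canards in [3]. Put $t_0=\epsilon^{-2/3}$, and say that a solution *hovers* if $\xi\ge0$ and $x\le x_0$ throughout $[t_0,t_0+1/\epsilon]$.

**Theorem 3.** *Consider either FR model under assumptions (i) and (ii), with $(x,y,G,H)(0)\in[0,\epsilon^3]^4$, and let $\epsilon\to0$.*

*(a) A solution that does not hover first fires a number of events tending to infinity. It is then quiescent for a time much longer than $1/\epsilon$. If $w_1=1$ is regular, Theorem 1 describes the rest of the solution, with $w_1=1$. In that case, all the bursts are single events if and only if*

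$$(1-\delta)\,q>g_*\rho_S.\tag{5}$$

*(b) For given values of $y,G,H$ at time $t_0$, hovering requires $x(t_0)$ to lie in an interval of length at most $e^{-c/\epsilon}$, for some constant $c>0$. In the linearized model, the hovering initial data fill a fraction at most $e^{-c/\epsilon}$ of the cube.*

## 4. Discussion

In the weak-odor limit, inequality (5) is the condition for exactly three stages. For the nonlinear model, it says that one event must by itself raise $h$ above the bifurcation value. When it fails, further bursts and quiescent periods appear. They shrink to single events in the nonlinear model, but need not do so in the other two.

The three models share the bifurcation picture of [11], so that picture does not determine the late response. The behavior of the firing rate at threshold matters as well. With the fast parameters of [11] and $\tau=1$, the linearized model has $\delta\approx0.33$. For small $\kappa$ outside a countable set, and then small $\epsilon$, its response from all but an exponentially small fraction of near-rest states bursts forever.

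Our results have several limits. We take $\epsilon\to0$ before $\kappa\to0$, and the FR reduction uses $1/\ln(1/\epsilon)$ as a small parameter. We therefore claim no quantitative accuracy at the finite time scales simulated in [11]. We do not describe hovering solutions or orbits through jump points. Finally, near each fixed point we prove that burst sizes persist and that timings stay close to their limits, but not that the attractor of the differential equations is a single periodic orbit.

## Appendix A. Single Events

Throughout the appendices, $c$ and $C$ denote positive constants.

In the linearized model, $m_E=a\max(\xi,0)$. In the nonlinear model, a positive rate is a logarithmic mean:

$$
m_Q=\frac1{\tau(V_T-V_R)}\int_0^1J_Q(V_R)^s\,J_Q(V_T)^{1-s}\,ds .
$$

It is therefore increasing and concave in the two currents, and grows at most linearly. We also have $J_Q(V_T)=(V_E-V_T)\xi_Q$ and

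$$
J_Q(V_R)-AJ_Q(V_T)=A(V_T-V_R)+(A-1)\sum_Pg_Q^P(V_E-V_P)\ge A(V_T-V_R).
$$

Hence, in the nonlinear model,

$$
m_E\ge a\xi,\qquad\text{and}\qquad m_E/\xi\to\infty\ \text{ uniformly as }\xi\to0^+.\tag{6}
$$

We use Kamke's theorem [6, Theorem II.3.2]. If continuous vector fields converge locally uniformly and initial points converge, then any choice of solutions has a subsequence converging locally uniformly to a solution of the limit problem.

**Lemma 1.** *Suppose that at some time $x=x_0$, while $y,\epsilon G,\epsilon H\to0$. Then an event starts at that time. It lasts $T_0+o(1)$ for a constant $T_0>0$, raises $H$ by $\kappa+o(1)$, and ends with $y=y_0+o(1)$. Moreover, $by_0>x_0$.*

*Proof.* We first show that the critical system has a unique forward solution from $(x_0,0)$. Only the nonlinear model needs an argument.

Let $(\Delta x,\Delta y)$ be the difference of two solutions. Since $S_I^F>0$, there is a $C$ such that, if $|\Delta y|>C|\Delta x|$, both currents $J_I$ are smaller for the solution with larger $y$. In that case $|\Delta y|$ decreases. Thus

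$$|\Delta y(t)|\le C\max_{s\le t}|\Delta x(s)|.$$

Because $m_E$ is smooth in $x>by$, Gronwall's inequality gives uniqueness up to the line $x=by$. On and beyond this line, $m_E=0$ and

$$\frac{d}{dt}\ln\frac xy\le\frac1{\sigma_F}-\frac1{\sigma_E}<0 .\tag{7}$$

So the solution crosses the line and never returns. From then on $x$ decays exponentially, and $y$ solves a scalar equation whose right side decreases in $y$. This gives uniqueness for all time.

The solution crosses $x=x_0$ transversally at time $0$ and at one later time $T_0$, where $by_0>x_0$. Now apply Kamke's theorem to Eqs. (1), noting that $g^S$ and $h$ vanish identically in the limit. The gain in $H$ follows from Eqs. (2). ∎

**Lemma 2.** *Let $\eta\to0^+$. Suppose that at some time $x<x_0$, $y=o(1)$, and $\mu-by\ge\eta$. Suppose also that $\mu=o(1)$ and $\dot\mu=o(\eta)$ for the next $(\ell+1)\ln(1/\eta)$ time units, or until $x=x_0$. Then $x$ reaches $x_0$ within time $(\ell+o(1))\ln(1/\eta)$.*

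*Proof.* Suppose that $m_E\ge a'\xi$ with $a'>1$, and put

$$X=x+\frac{a'}{a'-1}(\mu-by),\qquad \lambda=\frac{a'-1}{\sigma_E}.$$

Since $\dot y\le0$, we have $\dot X\ge\lambda X-o(\eta)$. Initially $X\ge\eta$, so $X\ge\frac12\eta e^{\lambda t}$ after time $t$. Also $x=X+o(1)$.

In the linearized model, take $a'=a$. In the nonlinear model, Eq. (6) allows any fixed $a'$ as long as $x$ is below some level $x_1(a')>0$. The passage from $x_1$ to $x_0$ takes bounded time, because $\sigma_E\dot x\ge(a-1)x-o(1)$. Since $a'$ is arbitrary, the total time is $o(\ln(1/\eta))$. ∎

## Appendix B. Number of Events in a Burst

**Lemma 3.** *Let $\epsilon\to0$, and consider solutions that are quiescent on $[-c/\epsilon,0)$, with $G(0)=1$ and $1-H(0)\to w>0$. Suppose that $w$ is not a jump point, and let $k=k(w)$. Then exactly $k$ events occur before a time $t_*=o(1/\epsilon)$ at which the state is quiescent and $(G,H)\to(1,1+k\kappa-w)$.*

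In all three models we use a time unit $T=o(1/\epsilon)$ and set

$$
s=\frac tT,\qquad Z=\frac{\sigma(G-1)}{\epsilon T},\qquad\text{so that}\qquad \frac{dZ}{ds}=H-G,\qquad \mu=-\frac{\epsilon^2T}{\sigma}Z .\tag{8}
$$

### B.1. Firing-Rate Models

Let $L=\ln\epsilon^{-2}$ and $T=(\sigma_F+\ell)L$. We show by induction that the events, numbered $j=0,\dots,k-1$, start at $s=j+\delta+o(1)$ and satisfy the hypotheses of Lemma 1.

Suppose that $j$ events have occurred as stated. Until the next event, and for bounded $s$, Eq. (8) gives $Z=Z_j+o(1)$, where

$$Z_j(s)=-ws+\kappa\sum_{i=0}^{j-1}\max(s-i-\delta,0).$$

It also gives $\mu=O(\epsilon^2L)$ and $\dot\mu=O(\epsilon^2)$. Summing,

$$Z_j(j)=\frac{j\kappa}{2}\big(j+1-z(w)\big).\tag{9}$$

This is negative for $1\le j<k$ and positive for $j=k$. Fix a small $r>0$.

*Recovery.* Let $j\ge1$. After the last event $y$ decays freely, so

$$y=\epsilon^{\,2\pm2r/(1-\delta)+o(1)}\quad\text{at } s=j\pm r,$$

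provided no new event has begun. By Lemma 1 and Eq. (7), the ratio $x/(by)$ stays below a constant less than $1$ while $m_E=0$. Therefore $\xi\le-cy+|\mu|<0$ up to $s=j-r$.

If $j=k$, then $Z$ has a positive limit at $s=k-r$, by Eq. (9). The state at that time is quiescent, and the lemma follows.

*Earliest next event.* Let $j<k$. If $\delta=0$, we already know that no event starts before $s=\max(j-r,0)$. In the linearized model, $x\le by\le\epsilon^{2-O(r)}$ at that time. Afterwards

$$\sigma_E\dot x\le(a-1)x+a|\mu|,$$

so reaching $x_0$ takes time at least $\ell L(1-O(r))$. In both models, the next event starts no earlier than $s=j+\delta-O(r)$.

*Latest next event.* We have $Z_j(j+r)<0$, including when $j=0$. If the event has not started by $s=j+r$, then at that time $by=o(\epsilon^2)$ and $\mu\ge c\epsilon^2L$. By Lemma 2, it starts by $s=j+r+\delta+o(1)$.

Since $r$ is arbitrary, the event starts at $s=j+\delta+o(1)$. At that time $y=o(1)$, so Lemma 1 applies. This completes the induction. ∎

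### B.2. Quadratic Model

Take $T=(\sigma/\epsilon^2)^{1/3}$ and $U=Tu$, so that $U'=U^2-Z$. The classical substitution $U=-\psi'/\psi$ turns events into simple zeros of $\psi$. On bounded intervals the limit problem is

$$\psi''=Z\psi,\qquad Z(0)=0,\qquad Z'=-w+\kappa\cdot\#\{\text{zeros of $\psi$ so far}\}.\tag{10}$$

For $s\le0$ we have $U\le0$. The inequality $U'\ge U^2-C$ on $[-R-1,0]$ also bounds $U$ below on $[-R,0]$, for every $R$. Any subsequential limit therefore has $\psi$ positive and nondecreasing on $(-\infty,0]$. There it must be a multiple of $\mathrm{Ai}(-w^{1/3}s)$, which fixes the initial data for Eqs. (10).

Since $\delta=1/2$, we have $(k-1)\kappa<2w<k\kappa$. We show that $\psi$ has exactly $k$ zeros and then grows without bound. It follows that $Z>0$ and $U<0$ at some later finite time, and continuous dependence up to that time proves the lemma.

*The map between zeros.* Write $\zeta=-Z$. On an interval where $\zeta'=p\ne0$,

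$$p^2\psi_{\zeta\zeta}+\zeta\psi=0.\tag{11}$$

Let $\vartheta(\zeta)$ be the Airy phase, defined by $\tan\vartheta=\mathrm{Ai}(-\zeta)/\mathrm{Bi}(-\zeta)$. It increases from $\vartheta(-\infty)=0$ to $\infty$. For $p>0$, the zero following a zero at $\zeta$ lies at

$$\Gamma_p(\zeta)=p^{2/3}\vartheta^{-1}\big(\vartheta(p^{-2/3}\zeta)+\pi\big).$$

Here a zero at $-\infty$ stands for the decaying solution. The map $\Gamma_p$ is an increasing bijection from $[-\infty,\infty)$ onto $[\Gamma_p(-\infty),\infty)$, and $\Gamma_p(\zeta)>\max(\zeta,0)$.

For the other slopes, put $\Gamma_0=\mathrm{id}$ and $\Gamma_{-p}=\Gamma_p^{-1}$. A zero slope always follows a positive one, so in that case $\zeta>0$ and a next zero does occur. If $\Gamma_{-p}(\zeta)$ is undefined, then $\psi$ has no further zero and is unbounded.

*Monotonicity.* We claim that $\Gamma_p(\zeta)$ is strictly increasing in $p>0$. This is explicit for $\zeta=-\infty$. For finite $\zeta$, suppose that $\tilde p>p$ and $\Gamma_{\tilde p}(\zeta)\le\Gamma_p(\zeta)$. Let $\chi$ be the arch of the $\tilde p$-solution between its two zeros, extended by zero. Then

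$$\int\zeta\chi^2=\tilde p^2\int\chi_\zeta^2>p^2\int\chi_\zeta^2 .$$

But Eq. (11) has a positive solution between $\zeta$ and $\Gamma_p(\zeta)$. Jacobi's inequality [6, §XI.6] then gives $\int\zeta\chi^2\le p^2\int\chi_\zeta^2$ for functions vanishing at the ends of that interval, a contradiction.

Passing to inverses gives a comparison rule for slopes of either sign. If $\Gamma_p(\zeta)$ is defined, $\zeta$ is finite, $\tilde\zeta\ge\zeta$, and $\tilde p>p$, then $\Gamma_{\tilde p}(\tilde\zeta)$ is defined and strictly larger.

*Counting.* The zeros of Eqs. (10) occur at the finite terms of the sequence

$$\zeta_0=-\infty,\qquad \zeta_{j+1}=\Gamma_{w-j\kappa}(\zeta_j).$$

By the comparison rule, once $\zeta_j$ with $j\ge1$ is defined, it remains defined and increases strictly as $w$ increases.

If $w=m\kappa/2$ for an integer $m\ge1$, the slopes with indices $j$ and $m-j$ are opposite. The maps cancel in pairs, and $\zeta_{m+1}=-\infty$. Hence $\zeta_k$ is finite for $w>(k-1)\kappa/2$, which is immediate when $k=1$. Likewise, $\zeta_{k+1}$ is undefined for $w<k\kappa/2$. This is the required count. ∎

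In all three models, the limit of $Z$ is convex, has negative slope at $s=0$, and has positive one-sided slopes at its other zero. Thus $H-G>0$ near that zero, and $G$ has no further downward crossing of $1$ in $(0,t_*]$.

## Appendix C. Dynamics of the Return Map

### C.1. Free Flow

Put $\alpha=1/\sigma\le\beta=1/\rho$, and define

$$\phi(t)=\frac{e^t-1}{t},\qquad \mathcal H(t)=\frac{\phi(\alpha t)}{\phi((\alpha-\beta)t)}.$$

Then $\mathcal H$ is an increasing analytic diffeomorphism from $\mathbb R$ onto $(0,\infty)$. Solving Eqs. (3) gives

$$1+v=\mathcal H(\Pi),\qquad 1-D(v)=e^{-\beta\Pi}\mathcal H(\Pi)=\mathcal H(-\Pi).$$

So $D$ extends to an increasing analytic bijection from $(-1,\infty)$ onto $(-\infty,1)$, with $D(0)=0$. Define the loss $W(v)=v-D(v)$. The expansion $\mathcal H(t)=1+\beta t/2+\beta(\alpha+\beta)t^2/12+O(t^3)$ gives

$$W(v)=\tfrac23(1+\rho/\sigma)\,v^2+O(v^3).\tag{12}$$

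Let $\gamma=\alpha+\beta$. Liouville's formula for the flux through $G=1$ gives $DD'=ve^{-\gamma\Pi}$. Using $G''+\gamma G'+\alpha\beta G=0$ and integrating by parts,

$$
\alpha^2\big(e^{2\gamma\Pi}D^2-v^2\big)=\Big[e^{2\gamma t}G'^2\Big]_0^{\Pi}=2\gamma\alpha\beta\int_0^\Pi e^{2\gamma t}(G^2-1)\,dt>0 .
$$

Therefore $0<D'(v)<1$ for $v>0$, and $W$ is positive and increasing there. By Eq. (12), for fixed $\eta>0$ and $\kappa\to0$,

$$W(v)=\eta\kappa\quad\text{implies}\quad 2v/\kappa=\sqrt\eta\,K+O(1).\tag{13}$$

### C.2. Proof of Theorem 2

Call the set where $k(w)=k$ the $k$th *cell*. The value $v=\kappa k(w)-w$ is positive and exceeds $w-\kappa$. When $z(w)\ge1$,

$$\kappa\Big(\frac{k-1}2+\delta\Big)<v\le\kappa\Big(\frac k2+\delta\Big).\tag{14}$$

These ranges are disjoint and increase with $k$. Writing $z_n=z(w_n)$, we also have

$$z_{n+1}=2k_n-z_n+4\delta-2W(v_n)/\kappa.\tag{15}$$

**(a)** On each cell, $\Phi$ is decreasing with $|\Phi'|<1$. If $k_{n+1}=k_n$, it therefore maps the closed interval between $w_n$ and $w_{n+1}$ into itself. The orbit stays in that interval and converges to a fixed point. It remains to show that the sizes cannot reverse direction.

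Suppose that $k_{n+1}<k_n$. If $v_{n+1}\le v_n$, then $w_{n+2}\le w_{n+1}$. Otherwise Eq. (14) forces $z_{n+1}<1$, and

$$w_{n+2}<w_{n+1}+v_{n+1}-v_n=\kappa-v_n<\kappa(\tfrac12-\delta),$$

so $k_{n+2}=1$. In either case $k_{n+2}\le k_{n+1}$.

Suppose that $k_{n+1}>k_n$. If $z_n\ge1$, then $v_{n+1}>v_n$ by Eq. (14). If $z_n<1$, then $w_{n+1}<v_n<\kappa$, so $v_{n+1}\ge2\kappa-w_{n+1}>v_n$. In either case $k_{n+2}\ge k_{n+1}$.

Since $\Phi<1$, the sizes are bounded, and the first two claims follow.

An orbit starting in $(0,1]$ has $N\le k(1)$. If it avoids jump points through step $N+1$, it avoids them forever. Each branch of $\Phi$ is injective, so only finitely many starting points are not regular.

Finally, fix a finite sequence of sizes and put $w_1=1$. The recursion $w_{n+1}=D(k_n\kappa-w_n)$ defines analytic functions of $\kappa$ on all of $(0,\infty)$, because $w_n\le1$ keeps the argument above $-1$. For $j\ge2$, the equation $w_n=\kappa(j/2-\delta)$ fails at large $\kappa$, so its roots are isolated. There are countably many such equations.

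**(b)** A fixed point of size $k$ has the form $w=D(v)$, where $v+D(v)=k\kappa$. This equation has one positive solution, which increases with $k$. For that solution,

$$z(w)=k+2\delta-W(v)/\kappa<k+1 .$$

Thus $k=1$ always gives a regular fixed point. For $k\ge2$, the point lies in the $k$th cell exactly when $W(v)\le2\delta\kappa$, and is regular exactly when the inequality is strict. This is impossible for $\delta=0$. For $\delta>0$, Eq. (13) and $k\kappa=2v-W(v)$ give the formula for $k_{\max}$. The same argument gives $k_N\le\sqrt{2\delta}K+O(1)$ for every orbit.

**(c)** Since $k_1$ has order $1/\kappa$, the sizes decrease. On $0<v\le2$, $W(v)$ is comparable to $v^2$. Equations (14) and (15) give $k_n-k_{n+1}\ge c\kappa k_n^2-2$ for $k_n\ge2$.

While $k_n\ge CK$ with $C$ large, $1/k_n$ therefore increases by at least a constant multiple of $\kappa$ per step. This lasts $O(K)$ steps, and strict monotonicity allows at most $CK$ more.

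For the lower bound, note that $1/D(v)-1/v$ is bounded on $(0,2]$ and that $v_n>w_n-\kappa$. Hence $1/w_n$ increases by at most a constant per step while $w_n\ge\sqrt\kappa$. Since $w_N=O(\sqrt\kappa)$, we obtain $N\ge cK$.

**(d)** The upper bound was proved in (b). At the last decrease, $z_N<k_{N-1}$ and $z_{N-1}<k_{N-1}+1$. Equation (15) then gives

$$W(v_{N-1})>(2\delta-\tfrac12)\kappa.$$

Since $D$ is increasing and $k_N>2D(v_{N-1})/\kappa-1$, Eq. (13) gives the lower bound.

Now let $\delta\le1/4$ and $\kappa\le1/2$. At the right end of the second cell, $v$ tends to $\kappa(\frac12+\delta)$. This is at most $\kappa(1-\delta)$, the right end of the first cell. Since $D(v)<v$, an interval of points in the second cell maps into the first. Choose one that lies on no forward orbit of a jump point.

For $k\ge2$, the ranges in Eq. (14) are filled completely. So every $w\in[\kappa(1-\delta),1)$ has a preimage. Take successive preimages of the chosen point. By (a), their sizes increase strictly, and we eventually reach a point $w_1<1$ whose preimage is at least $1$. Then $w_1\ge D(1-\kappa)\ge D(1/2)$. Its orbit is regular and has $k_N=1$. ∎

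### C.3. Proof of Theorem 1

By the proof of Theorem 2(a), the closure of a regular orbit is a compact subset of $(0,\infty)$ containing no jump point. On a small closed neighborhood of it, $|\Phi'|\le\theta<1$.

Lemma 3 applies to arbitrary sequences of solutions, so it holds uniformly on this neighborhood. Each burst is followed by a free flight of duration $(\Pi(v)+o(1))/\epsilon$, after which the lemma applies again. The errors $e_n=|1-H(t_n)-w_n|$ thus satisfy

$$e_{n+1}\le\theta e_n+o(1),$$

uniformly in $n$, as long as they remain small. By induction they remain small for all $n$. The statements about sizes and times follow.

Now let $w$ be a regular fixed point. Take a section $G=G_0$ slightly above $1$, on the descending part of its flight. Restrict $H$ to the values whose free orbits reach $G=1$ with $|1-H-w|\le r$, for small $r$. Restrict the fast variables to $0\le x\le by\le x_0$, or to $-1\le u\le0$.

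For small $\epsilon$, the return map sends this compact convex set into itself. For $H$ this is the estimate above. For the fast variables it follows from the long flight, during which $x$ and $y$ decay, or $u\le0$ and $\dot u\ge u^2-C\epsilon$. The return map is continuous in the linearized and quadratic models, so Brouwer's theorem gives a periodic solution. ∎

## Appendix D. Onset of the Odor

**Proof of Theorem 3(a).** Since $\mu\le\epsilon$, the excitatory population stays silent after an event until $y=O(\epsilon)$. By induction, Lemma 1 applies to every event starting before $t_0$, and $G,H=O(1+t)$ on $[0,t_0]$. Hence $\dot\mu=O(\epsilon^{4/3})$ on this interval, and $G\le1/2$ for $t\le c\epsilon^{-1/2}$.

While $G\le1/2$, the inequality $\mu-by\ge\epsilon/4$ holds initially, and again within time $O(\ln(1/\epsilon))$ after each event. By Lemma 2, events recur at intervals $O(\ln(1/\epsilon))$. Their number therefore tends to infinity, and $H\ge\epsilon^{-2/5}$ on $[c\epsilon^{-1/2},t_0]$. Equations (2) then give $G(t_0)\to\infty$. Since $\dot G\ge-\epsilon G/\sigma$, we have $G\to\infty$ throughout $[t_0,t_0+C/\epsilon]$ for every fixed $C$.

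Suppose that the solution does not hover. If an event meets $[t_0,t_0+1/\epsilon]$, Lemma 1 applies to the first such event, and it ends in a quiescent state.

Otherwise $\xi<0$ at some time in that interval. It stays negative while $G\ge2$, because at $\xi=0$ we would have

$$\dot\xi=-\frac{x}{\sigma_E}+\frac{by}{\sigma_F}+\dot\mu\le\frac{\mu}{\sigma_E}+\frac{\epsilon^2G}{\sigma}<0 .$$

Since $\dot y\ge-y/\sigma_F$ and an event has occurred, $x/y\le e^{C/\epsilon}$ at that time. By Eq. (7), the solution becomes quiescent within a further time $O(1/\epsilon)$.

In both cases, a free flight begins with $G\to\infty$. The slow time $s$ that it needs to reach $G=2$ tends to infinity. The ratio $R=H/G$ satisfies $R'\le-R^2/\sigma$, because $\rho\le\sigma$. Thus $R\le\sigma/s\to0$ when $G=2$.

Theorem 1 now applies with $(G_0,H_0)=(2,0)$, for which $w_1=1$. Since every $w_n\le1$, all the sizes equal $1$ exactly when $z(1)<2$. This is inequality (5).

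**Proof of Theorem 3(b).** Two hovering solutions with the same $(y,G,H)$ at time $t_0$ keep these variables equal, because $m_I=0$. On $\xi>0$ we have $\partial_xm_E\ge a$; in the nonlinear model this follows from concavity and Eq. (6). The difference in $x$ therefore grows at rate at least $(a-1)/\sigma_E$. It remains at most $x_0$ for time $1/\epsilon$, which proves the first claim.

At time $t_0$, hovering solutions have $y\le2y_0$ and $G,H=O(\epsilon^{-2/3})$. Their states therefore occupy a volume at most $e^{-c/\epsilon}$. The linearized vector field in $(x,y,G,H)$ is Lipschitz uniformly in $\epsilon$. Flowing back to time $0$ multiplies volumes by at most $e^{Ct_0}=e^{o(1/\epsilon)}$, and the cube has volume $\epsilon^{12}$. ∎

## Appendix E. Existence of the Homoclinic Loop

### E.1. Linearized Model

Under assumptions (i) and (ii), the loop bounds an invariant region, over which the divergence integrates to zero. The divergence is at most $1/\ell-1/\sigma_F$, and it is negative where $x<by$. Hence $\ell<\sigma_F$, that is, $\delta<1/2$.

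Conversely, assume (i). Where both populations fire, the critical system has Jacobian

$$
M=\begin{pmatrix}(a-1)/\sigma_E&-ab/\sigma_E\\ a_I/\sigma_F&-(1+b_I)/\sigma_F\end{pmatrix},\qquad a_I=\frac{S_I^E}{\tau\ln A},\quad b_I=\frac{c_FS_I^F}{\tau\ln A}.
$$

We claim that *assumption (ii) holds if $M$ has nonreal eigenvalues with positive real part.* Suppose instead that the solution stays in the sector $x>by\ge0$.

The nonreal eigenvalues give $x\dot y-y\dot x\ge c(x^2+y^2)-Cx$ in this sector. An unbounded solution would spend arbitrarily long intervals outside any given disc, and so would rotate out of the sector. The solution is therefore bounded.

The only equilibria in the closed sector are the origin and possibly one source. By the Poincaré–Bendixson theorem, the closed sector contains a periodic orbit or a homoclinic loop, possibly the orbit itself. This is impossible, because the divergence there is at least $\operatorname{tr}M>0$.

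Taking $S_I^F$ small and $S_E^F$ large realizes every $\delta\in(0,1/2)$. Table 1 of [11] does not list $\tau$. With $\tau=1$, its fast FR parameters satisfy (i) and give

$$a\approx1.505,\qquad M\approx\begin{pmatrix}0.112&-1.35\\0.104&-0.056\end{pmatrix}.$$

So (ii) holds for these values, with $\delta\approx0.33$.

### E.2. Nonlinear Model

Assume (i). We claim that *assumption (ii) holds if $b\sigma_ES_I^E>\sigma_FS_E^E$ and both $\tau$ and $S_I^F$ are small enough.*

In the time $t/\tau$, the limit $\tau,S_I^F\to0$ of the critical system is

$$\sigma_Ex'=\hat m_E(x,y),\qquad \sigma_Fy'=\hat m_I(x),\qquad \hat m_Q=\tau m_Q .$$

If the claim failed, Kamke's theorem would give a solution of this system that starts at $(x_I,0)$ and stays in $x\ge by$.

Along that solution, $x$ is nondecreasing and immediately exceeds $x_I$. Thus $y\to\infty$, and hence $x\to\infty$. But $\hat m_E(x,y)\le\hat m_E(x,0)\sim S_E^Ex/\ln A$ and $\hat m_I(x)\sim S_I^Ex/\ln A$. Therefore

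$$\limsup\frac{x'}{y'}\le\frac{\sigma_FS_E^E}{\sigma_ES_I^E}<b,$$

which contradicts $x\ge by$. ∎
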